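# Lambertian shape from noisy shading: minimax rates and a primal-dual estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a Lambertian surface can be recovered from one image with $n$ pixels per unit area and independent Gaussian noise. The light and the boundary heights are known. We assume that the surface has Hölder regularity $s>3$, that the Hamiltonian is coercive, and that the characteristic field is Morse–Smale and points into the domain. A primal-dual estimator then resolves the concave/convex ambiguity and has pointwise error $O(n^{-s/(2s+2)})$. Near a smooth surface of this class, we prove three sharp results. This rate is optimal at the brightest points. The minimax $L^2$ error has the one-dimensional order $n^{-s/(2s+1)}$ if and only if the surface has no pit. The volume can be estimated at the rate $n^{-1/2}$ if and only if the flow problem dual to the maximal subsolution has a solution in $L^2$. The latter holds exactly when there is no pit and, at every saddle, the upward principal curvature is less than twice the downward one.

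**Mathematics Subject Classification.** 49L25, 62G05, 62C20, 62H35, 49Q22.

**Keywords and phrases.** Shape-from-Shading, Hamilton–Jacobi equation, minimax rates, Beckmann problem.

## 1. Introduction

Shape from Shading (SfS) asks for the height $u$ of a surface over a plane domain $\Omega$, given the brightness $I$ of its photograph [11]. Consider a Lambertian surface of unit albedo, seen in orthographic projection and lit from the unit direction $\ell=(w,w_3)\in\mathbb R^2\times(0,1]$. Height and brightness are then linked by the Hamilton–Jacobi equation
$$I\sqrt{1+|\nabla u|^2}+w\cdot\nabla u-w_3=0. \tag{1.1}$$
A camera only records noisy pixel values, which we model by
$$Y_i=I(x_i)+\xi_i,\qquad x_i\in h\mathbb Z^2,\qquad n=h^{-2}, \tag{1.2}$$
where the $\xi_i$ are independent standard Gaussian variables. Our question is how accurately these data determine the surface.

The viscosity theory of (1.1) takes $I$ as given (*cf.* [13, 18, 19] and the survey [6]). Uniqueness fails because of the points where $I=1$, and one usually selects the maximal subsolution [2, 3]. Ennaji, Igbida and Nguyen [8] compute it by maximizing $\int_\Omega u$ under a gradient constraint, together with a dual flow problem of Beckmann type. They ask whether the dual problem has a solution in $L^2$, and expect that in general it has none ([8], Rem. 3.3). For the Euclidean metric it has one [7]. The maximal subsolution is the true surface only when the latter has no pit. For exact images, uniqueness results and global algorithms that allow pits are due to Oliensis [15], Oliensis and Dupuis [16], and Kimmel and Bruckstein [12] (see also [20]).

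We know of no optimal rate for SfS under (1.2). Two benchmarks follow from [21]. A $C^s$ surface has a $C^{s-1}$ image, and a general image of this class can be denoised with error $n^{-(s-1)/(2s)}$. Noisy measurements of the height itself would give the smaller error $n^{-s/(2s+2)}$.

In this paper we take $s>3$, known light and known boundary heights. We assume that (1.1) is coercive and that its characteristic field is Morse–Smale and points into $\Omega$ (see (A1)–(A3) below). Errors are root mean square errors, and lower bounds hold in every neighbourhood of a smooth surface. We prove the following.

- One estimator recovers the true surface, pits included, with pointwise error $O(n^{-s/(2s+2)})$. This is optimal at every point where $I=1$ (Thms. 4.1 and 4.2).
- Without pits, the same estimator has $L^2$ error $O(n^{-s/(2s+1)})$, and this is optimal. Shading then gives a faster rate than direct measurement of the height. With a pit, every estimator is slower than this by a power of $n$ (Thms. 4.1 and 4.2).
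- The dual problem of [8] has an $L^2$ solution if and only if there is no pit and every saddle satisfies a curvature condition (Thm. 2.4). This is also the exact condition for estimating the volume at the rate $n^{-1/2}$, and the optimal flow gives the optimal variance (Thm. 4.4).

The estimator has two steps. The primal step smooths the image and solves finitely many maximization problems of the type studied in [8]. As in [12, 16], it classifies the singular points by means of distance functions, here with a rule that is stable under noise. The dual step corrects the result with the density of an approximate flow. It uses Donoho's minimax linear estimators [5] around a preliminary estimate, as in [10]. The rates come from a stability estimate along characteristics (Prop. 2.6), in which the commutator is treated as in [4]. The link between the rate $n^{-1/2}$ and the range of an adjoint operator is a general principle [23], applied to an elliptic inverse problem in [14].

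Section 2 contains the deterministic results. The estimator is constructed in Section 3, and the minimax rates are proved in Section 4. Section 5 lists what remains open.

## 2. Characteristics, metric and duality in continuous setting

### Notations

We fix a bounded, connected, smooth domain $\Omega\subset\mathbb R^2$ and a closed square $Q$ containing $\overline\Omega$ in its interior. The pixels are the points of $h\mathbb Z^2\cap Q$. We also fix $s>3$, $M>0$ and $g\in C^\infty(\partial\Omega)$. By $C^s$ we mean $C^{j,s-j}$ with $j=\lceil s\rceil-1$.

Our unknown is $z=u+w\cdot x/w_3$, the height above a plane orthogonal to the light. Equation (1.1) becomes $I=R(\nabla z)$, where
$$R=B/A,\qquad A(k)=\sqrt{1+|k-w/w_3|^2},\qquad B(k)=1/w_3-w\cdot k .$$
Surfaces belong to
$$\mathfrak B=\{z\in C^s(Q):\ \|z\|_{C^s}\le M,\ z=g\text{ on }\partial\Omega\}.$$
This set is compact for the uniform topology, which coincides on it with the $C^3$ topology.

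A *kernel* is a function $K\in C_c^\infty(\mathbb R^2)$ of integral $1$ whose moments of orders $1,\dots,2\lceil s\rceil$ vanish. Its support can be placed in any given disc. We write $f_\rho(x)=\int K(y)f(x+\rho y)\,dy$. Finally, $n$ is always large, and
$$L=\log n,\qquad r=h^{1/(s+1)},\qquad\text{so that}\quad r^s=h/r=n^{-s/(2s+2)}.$$

### 2.1. Admissible surfaces and their characteristics

The characteristic field of $z$ is $X=-\nabla R(\nabla z)$, with flow $\Phi_t$. The singular set is $S=\{x\in\overline\Omega:\nabla z(x)=0\}$. We call $z\in\mathfrak B$ *admissible* if

(A1) $I>|w|$ on $\overline\Omega$;

(A2) $X$ points strictly into $\Omega$ along $\partial\Omega$;

(A3) $D^2z$ is invertible on $S$, and no orbit of $X$ joins two saddles.

These conditions are open in $\mathfrak B$ (see [17] for (A3)). For vertical light, (A1) is automatic and $X=I^3\nabla z$. Local minima of $z$ in $\Omega$ are called *pits*, and local maxima *peaks*.

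From now on, $z$ ranges over a compact set $\mathcal C$ of admissible surfaces. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\mathcal C$ and on the fixed data, and $o(\cdot)$ is uniform on $\mathcal C$.

The function $A$ is uniformly convex on bounded sets, and $B$ is its tangent at $0$. Hence $1-R(k)\asymp|k|^2$ on bounded sets. The Hamiltonian $H(x,k)=I(x)A(k)-B(k)$ is convex in $k$ and satisfies
$$H(x,0)=-(1-I)/w_3,\qquad H(x,\nabla z)=0,\qquad \nabla_kH(x,\nabla z)=A(\nabla z)X .$$
It follows that
$$|X|\asymp|\nabla z|\asymp\sqrt{1-I}\asymp\operatorname{dist}(\cdot,S),\qquad X\cdot\nabla z\asymp|X|^2 . \tag{2.1}$$
At $c\in S$, the matrix $DX(c)=w_3D^2A(0)D^2z(c)$ is $w_3$ times the shape operator of the surface. It is diagonalizable, and its eigenvalues have the signs of those of $D^2z(c)$. At a saddle we denote them by $\lambda_c>0>-\mu_c$.

Since $z$ increases along orbits, every forward orbit converges to a point of $S$. A backward orbit either converges to a point of $S$ or exits through $\partial\Omega$. We call the pits and $\partial\Omega$ *sources*, the peaks *sinks*, and all of these *nodes*. The basin $W(p)$ of a node $p$ is the union of the orbits that start or end at $p$. It is relatively open in $\overline\Omega$. Two nodes are *adjacent* if their basins meet. Outside the stable and unstable curves of the saddles, every nonsingular point lies in exactly two basins, that of a source and that of a sink.

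We shall use the following picture near $S$. By the stable manifold theorem, a saddle $c$ has $C^2$ coordinates $y$ in which
$$\dot y_1=(\lambda_c+O(|y|))\,y_1,\qquad \dot y_2=-(\mu_c+O(|y|))\,y_2 . \tag{2.2}$$
To obtain them, diagonalize $DX(c)$ and subtract from each coordinate the function whose graph is the corresponding invariant curve. Each peak has a *trap*: a ball for a suitable Euclidean norm, on which the flow contracts and $\operatorname{div}X$ is negative and bounded away from $0$. By (A3), the unstable curve of a saddle ends at peaks, and it has finite length.

An orbit starting within a small distance $v$ of a saddle stays within $O(v)$ of its unstable curve. Indeed, $|y_2|$ decreases in the coordinate patch, the passage from the patch to a trap takes a bounded time, and the flow contracts in the trap. We can therefore fix boxes $N_c=\{|y_1|,|y_2|\le\rho_0\}$ around the saddles, so small that each orbit visits at most one box, at most once. Local invariant curves depend continuously on $X$. These choices are thus locally uniform in $z$, and the resulting constants are uniform on $\mathcal C$.

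**Lemma 2.1.**

1. *For every $v>0$, an orbit spends a time $O(1)$ in $\{v\le|X|\le2v\}$. In particular, $\int|X|\,dt\lesssim1$ along every orbit.*
2. *The adjacency graph is connected. The number of pits and peaks is $(\#S+\chi(\Omega))/2$, where $\chi$ is the Euler characteristic.*
3. *Let $m(x)$ be the infimum of $|X|$ on the backward orbit of $x$. If $z$ has no pit, then $|\{m<v\}|\lesssim v$.*

*Proof.* (1) By (2.1), on the set in question $z$ is within $O(v^2)$ of a critical value and increases at a rate $\gtrsim v^2$.

(2) By (A3), the basins form an open cover of $\overline\Omega$ minus the saddles, and this set is connected. The count is the Poincaré–Hopf formula.

(3) The set $\{m<v\}$ is covered by the forward orbits of discs of radius $O(v)$ around the saddles and peaks. It therefore lies within $O(v)$ of the peaks and of the unstable curves. □

### 2.2. Metric description of the basins

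By (A1), $Z(x)=\{k:R(k)\ge I(x)\}$ is a filled ellipse containing $0$ in its interior if $x\notin S$, and it is $\{0\}$ if $x\in S$. Let $\sigma(x,\cdot)$ be its support function, and set
$$d(x,y)=\inf\Big\{\int_0^1\sigma(\gamma,\dot\gamma)\,dt:\ \gamma\in\mathrm{Lip}([0,1];\overline\Omega),\ \gamma(0)=x,\ \gamma(1)=y\Big\}.$$
We have $\sigma(x,\zeta)\asymp\operatorname{dist}(x,S)|\zeta|$, so $d(x,y)>0$ for $x\neq y$. For $x\notin S$, the vector $X(x)$ is an outer normal to $Z(x)$ at $\nabla z(x)$. Hence
$$\sigma(x,\zeta)\ge\nabla z(x)\cdot\zeta,\quad\text{with equality if and only if }\zeta\in\mathbb R_+X(x). \tag{2.3}$$
In particular, orbits are minimizing curves.

**Lemma 2.2.** *Let $I'\le1$ be continuous, with $\|I'-I\|_\infty\le\beta$ and $\beta$ small. The corresponding distance $d'$ satisfies $\|d'-d\|_\infty\lesssim\sqrt\beta$.*

*Proof.* Outside discs of radius $O(\beta^{1/4})$ around $S$, we have $H(x,0)\le-\sqrt\beta$, while $H(x,\cdot)\lesssim\beta$ on $Z'(x)$. By convexity, $(1-C\sqrt\beta)Z'(x)\subset Z(x)$ there. The same holds with $Z$ and $Z'$ exchanged. Inside these discs, segments have length $O(\sqrt\beta)$ for both metrics. It remains to replace, for each disc in turn, the part of a path between its first and last visits by a segment. □

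The maximal subsolution with boundary values $g$ is $U(x)=\min_{y\in\partial\Omega}(g(y)+d(y,x))$. For a source $p$, set $\epsilon_p=1$ and $d_p=d$. For a sink, set $\epsilon_p=-1$ and $d_p(x,y)=d(y,x)$. Define
$$U_p=d_p(p,\cdot),\quad S_p=(S\setminus\{p\})\cup\partial\Omega\quad\text{if }p\in S,\qquad\qquad U_{\partial\Omega}=U,\quad S_{\partial\Omega}=S .$$
With the convention $z(\partial\Omega)=0$, (2.3) gives
$$U_p\ge\epsilon_p(z-z(p)),\quad\text{with equality on }\overline{W(p)}. \tag{2.4}$$
The extra cost of reaching $y$ through $x$ is
$$G_p(x,y)=U_p(x)+d_p(x,y)-U_p(y)\ge0 .$$
The next result shows that, once a node is known, its basin and its neighbours can be read from the image.

**Proposition 2.3.** *Let $p$ be a node.*

1. *A point $y\in\Omega$ belongs to $W(p)$ if and only if $\min_{c\in S_p}G_p(c,y)>0$.*
2. *Let $x\in\Omega\setminus S$ lie on an orbit joining $p$ to $q\in S$. Then $q$ is the unique minimizer of $d_p(x,\cdot)$ on $\{c\in S:G_p(x,c)=0\}$.*

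*Proof.* Let $x\in W(p)\cap\Omega$ be nonsingular, and suppose that $G_p(x,y)=0$. Follow the orbit of $x$ away from $p$, up to its end $c\in S\cup\partial\Omega$. We claim that either $y$ lies on this half-orbit, or
$$d_p(x,y)=d_p(x,c)+d_p(c,y). \tag{2.5}$$

The points $x'$ of the half-orbit with $d_p(x,y)=d_p(x,x')+d_p(x',y)$ form a closed initial arc, and they satisfy $G_p(x',y)=0$. Let $x'\ne y,c$ be such a point. A small circle around $x'$ contains a point $x''$ with $d_p(x',y)=d_p(x',x'')+d_p(x'',y)$, and a minimizing curve joins $x'$ to $x''$. Since $G_p(x',y)=0$, a short orbit arc ending at $x'$, followed by this curve, is minimizing.

On $\Omega\setminus S$, $\sigma$ is a strongly convex Finsler metric of class $C^2$ in $x$. Minimizing curves there solve the geodesic equation (see *e.g.* [1]), whose coefficients are $C^1$. By uniqueness, $x''$ lies further along the orbit. So the arc cannot stop before $y$ or $c$, which proves the claim.

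Taking $y\in S$ in (2.5) gives (2). Next, let $y\notin W(p)$. Take a small circle around $p$, or a curve parallel and close to $\partial\Omega$ if $p=\partial\Omega$. It lies in $W(p)$ and separates $p$ from $y$, so it contains a point $x$ with $G_p(x,y)=0$. Then (2.5) gives $G_p(c,y)=0$ with $c\in S_p$.

Conversely, suppose that $y\in W(p)\cap\Omega$ and $G_p(c,y)=0$ for some $c\in S_p$. By (2.4), $d_p(c,y)=\epsilon_p(z(y)-z(c))$. Repeat the argument with small circles, now going from $y$ towards $c$. The short minimizing curves in $\overline\Omega$ so obtained give equality in (2.3), so they follow the orbit of $y$ towards $p$. If $p=\partial\Omega$, this orbit would continue backward in $\overline\Omega$ beyond its entry point, contrary to (A2). If $p\in S$, we get $d_p(c,y)=d_p(c,p)+d_p(p,y)$. Then $G_p(c,y)=d_p(p,c)+d_p(c,p)>0$, again a contradiction. □

### 2.3. Summability of the optimal flow

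The sets $Z(x)$ are compact, convex and contain $0$. By Theorems 2.2 and 2.3 of [8], $U$ therefore solves
$$(\mathrm M)\qquad\max\Big\{\int_\Omega v\,dx:\ \nabla v(x)\in Z(x)\text{ a.e.},\ v=g\text{ on }\partial\Omega\Big\},$$
and this maximum equals
$$(\mathrm{OF})\qquad\inf_{\phi\in L^2(\Omega)^2}\Big\{\int_\Omega\sigma(x,\phi)\,dx-\langle g,\phi\cdot\nu\rangle:\ -\operatorname{div}\phi=1\Big\}.$$
When $z$ has no pit, we set $J_t=\det D\Phi_t$ and
$$a(x)=\int_0^\infty J_t(x)\,dt .$$

**Theorem 2.4.** *Let $z$ be admissible. Then $(\mathrm{OF})$ has a solution in $L^2$ if and only if*
$$z\text{ has no pit, and }\lambda_c<2\mu_c\text{ at every saddle }c. \tag{2.6}$$
*In that case $\phi=aX$ is a solution. Moreover, if $z$ has no pit and $1\le q<\infty$, then $a\in L^q(\Omega)$ if and only if $q(\lambda_c-\mu_c)<\lambda_c$ at every saddle, and the bound is then locally uniform in $z$.*

*Proof.* By Gauss's formula, the cost of a feasible $\phi$ is $\int U+\int(\sigma(x,\phi)-\phi\cdot\nabla U)$. So $\phi$ is optimal exactly when $\sigma(x,\phi)=\phi\cdot\nabla U$ a.e. By (2.3) and (2.4), an optimal $\phi$ has the form $a'X$ on $W(\partial\Omega)$, with $a'\ge0$. Let $\tau(x)$ be the time at which the backward orbit of $x$ reaches $\partial\Omega$, with $\tau=\infty$ outside $W(\partial\Omega)$.

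Suppose that $z$ has a pit $p$ and that $\phi\in L^2$ is optimal. For $N\ge1$, the function $\min(\tau,N)$ is Lipschitz and vanishes on $\partial\Omega$. On $\{\tau<N\}$ we have $X\cdot\nabla\tau=1$ and $|X|\gtrsim e^{-CN}$. By (2.1),
$$N|W(p)|\le\int_\Omega\min(\tau,N)=\int_{\{\tau<N\}}a'\le\|\phi\|_2\Big(\int_{\{\tau<N\}}|X|^{-2}\Big)^{1/2}\lesssim\|\phi\|_2\sqrt N .$$
This is impossible for large $N$.

Suppose now that there is no pit. Then $W(\partial\Omega)$ has full measure and $U=z$. An orbit spends a bounded time outside the boxes and traps. In $N_c$ we have $\operatorname{div}X=\lambda_c-\mu_c+O(|X|)$, and in a trap $J_t$ decays exponentially. Let $T_c(x)$ be the time that the forward orbit of $x$ spends in $N_c$. Since at most one box is visited, Lemma 2.1(1) gives
$$a(x)\asymp1+\sum_c\int_0^{T_c(x)}e^{(\lambda_c-\mu_c)t}\,dt\qquad\text{a.e.}$$

By (2.2) and Lemma 2.1(1), $e^{-\lambda_cT_c}\asymp|y_1|$ on $N_c$. A forward orbit that visits $N_c$ enters it within a bounded time. Hence $|\{T_c>t\}|\asymp e^{-\lambda_ct}$, and the $L^q$ criterion follows. In particular $a\in L^1$. If $\lambda_c\ge2\mu_c$, the integral of $a^2$ already diverges on $N_c\cap\{|y_2|\ge\rho_0/2\}$, so that $aX\notin L^2$.

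Let $\delta\in C^1(\overline\Omega)$ vanish on $\partial\Omega$. Then $\delta(x)=\int_0^{\tau(x)}(X\cdot\nabla\delta)(\Phi_{-t}x)\,dt$ for a.e. $x$. Fubini's theorem and a change of variables yield
$$\int_\Omega\delta\,dx=\int_\Omega a\,X\cdot\nabla\delta\,dx . \tag{2.7}$$
Thus $-\operatorname{div}(aX)=1$, and under (2.6) the field $aX$ is an $L^2$ solution.

Conversely, let $a'X$ be an $L^2$ solution. In the coordinates $(t,y)\mapsto\Phi_t(y)$, $y\in\partial\Omega$, the constraint reads $\partial_t(a'J_t)=-J_t$. Since $a'\ge0$, integrating from $t$ to $\infty$ gives $a'\ge a$ a.e. Hence $aX\in L^2$, and (2.6) holds. □

**Remark 2.5.** Take vertical light, $z=2-(x_1^2-1)^2-\beta x_2^2$ with $\beta>0$, and $\Omega=\{z>0\}$. The only saddle has $\lambda=4$ and $\mu=2\beta$. So (OF) has an $L^2$ solution if and only if $\beta>1$. Thus the non-existence expected in Remark 3.3 of [8] occurs for the degenerate metric of a polynomial surface.

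### 2.4. A stability estimate

To first order, a perturbation $\delta$ of the surface changes the image by $-X\cdot\nabla\delta$. We now bound the perturbations that are hidden by the noise.

**Proposition 2.6.** *Let $\delta$ vanish on $\partial\Omega$ and satisfy*
$$\|\delta\|_{C^s(Q)}\lesssim1,\qquad\|\nabla\delta\|_{L^\infty(\Omega)}^2\lesssim h,\qquad\|X\cdot\nabla\delta\|_{L^2(\Omega)}\lesssim h. \tag{2.8}$$
*Then $|\delta|\lesssim r^s$ on $\overline\Omega$. If $z$ has no pit, then also $|\delta(x)|\lesssim(h^2/m(x))^{s/(2s+1)}$.*

*Proof.* Set $f=X\cdot\nabla\delta$. Let $\gamma$ be an orbit arc of duration at most $t_0$, and let $v=|X(\gamma(0))|$. We fix $t_0$ so small that $|\dot\gamma(t)-\dot\gamma(0)|\le v/2$ on every such arc. We claim that
$$\operatorname{osc}_\gamma\delta\lesssim\begin{cases}(h^2/v)^{s/(2s+1)}&\text{if }v\ge r,\\ v\,r^{s-1}&\text{if }v\le r.\end{cases} \tag{2.9}$$

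Let $v\ge r$ and $\rho=(h^2/v)^{1/(2s+1)}$, so that $\sqrt h\lesssim\rho\le r$. For $t_0$ small, the interior cone condition provides a kernel $K$, from a fixed finite family, with $\gamma(t)+\rho\operatorname{supp}K\subset\overline\Omega$ for all $t$. For $x$ on $\gamma$,
$$f_\rho(x)-X(x)\cdot\nabla\delta_\rho(x)=\int K(y)\,[X(x+\rho y)-X(x)]\cdot[\nabla\delta(x+\rho y)-\nabla\delta(x)]\,dy+(X_\rho-X)(x)\cdot\nabla\delta(x).$$
Each bracket is a polynomial in $\rho y$ without constant term, plus $O(\rho^{s-1})$. Their product is such a polynomial plus $O(\rho^s)$, so the integral is $O(\rho^s)$. The last term is $O(\rho^{s-1}\sqrt h)=O(\rho^s)$. Since also $\delta_\rho-\delta=O(\rho^s)$, we obtain
$$\operatorname{osc}_\gamma\delta\lesssim\rho^s+\int_\Omega|f|\,F,\qquad F(x)=\rho^{-2}\int\Big|K\Big(\frac{x-\gamma(t)}\rho\Big)\Big|\,dt .$$
The arc spends a time $O(\rho/v)$ in any disc of radius $O(\rho)$. Hence $\|F\|_\infty\lesssim1/(\rho v)$, while $\|F\|_1\lesssim1$. Therefore $\int|f|F\lesssim h/\sqrt{\rho v}=\rho^s$, which is the first case of (2.9).

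Let $v\le r$. The arc lies within $O(v)$ of some $c\in S$. Write $f=X\cdot(\nabla\delta-\nabla\delta(c))+X\cdot\nabla\delta(c)$ and expand at $c$. Since $\sqrt h\le r$, we get
$$f(c+y)=P(y)+O(r^{s-1}|y|)\qquad\text{for }|y|\le Cr,$$
where $P$ is a polynomial of bounded degree with $P(0)=0$. By equivalence of norms on polynomials, on this disc
$$r\|\nabla P\|_\infty\lesssim r^{-1}\|P\|_2\lesssim h/r+r^s\lesssim r^s .$$
Thus $|f|\lesssim vr^{s-1}$ on $\gamma$, and (2.9) is proved.

Cut an orbit into arcs of duration $t_0$. By Lemma 2.1(1), each dyadic range of $v$ occurs $O(1)$ times. Summing (2.9), the oscillation of $\delta$ on any orbit is $O(r^s)$. On the backward orbit of $x$ it is also $O((h^2/m(x))^{s/(2s+1)})$. The first assertion follows by going from $\partial\Omega$ to the other nodes along the connected adjacency graph. If there is no pit and $m(x)>0$, the backward orbit of $x$ reaches $\partial\Omega$, which gives the second. □

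## 3. The primal-dual estimator

We first split the data. Draw independent standard Gaussian variables $\xi_i'$ and set
$$Y_i'=Y_i+L\xi_i',\qquad Y_i''=Y_i-\xi_i'/L .$$
The images $Y'$ and $Y''$ are independent, with noise variances $1+L^2$ and $1+L^{-2}$. The estimator below uses $\Omega,g,\ell,s$ and $M$. It does not depend on $\mathcal C$.

### 3.1. The primal step

Fix a kernel $K$ and set $e=r^sL^2$.

---

**Algorithm 1.** Classification of the singular points and first reconstruction.

**1st step.** On $\overline\Omega$, compute
$$\hat I(x)=(h/r)^2\sum_iK\big((x_i-x)/r\big)\,Y_i'-2e .$$
Let $\hat S$ be a maximal $e^{1/4}$-separated subset of $\{\hat I\ge1-4e\}$. Define $\hat\sigma,\hat d_p,\hat U_p,\hat S_p,\hat G_p$ as in Section 2.2, from $\hat I$ and $\hat S$.

**2nd step.** Label $\partial\Omega$ as a source, with height $\eta_{\partial\Omega}=0$. Repeat the following $(\#\hat S+\chi(\Omega))/2$ times.

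- Attach $x\in\Omega$ to a labelled node $p$ if $\min_{c\in\hat S_p}\hat G_p(c,x)>1/L$.
- If $x$ is attached to exactly one labelled node $p$, it votes for the pair $(p,q)$, where $q$ minimizes $\hat d_p(x,\cdot)$ on $\{c\in\hat S:\hat G_p(x,c)\le1/L\}$. It abstains if this set is empty.
- Among the pairs with $q$ unlabelled, select the one whose voters have the largest area. Label $q$ with $\epsilon_q=-\epsilon_p$ and $\eta_q=\eta_p+\epsilon_p\hat U_p(q)$.

**3rd step.** Return $\tilde z=\min\{\eta_p+\hat U_p:\ p\text{ labelled as a source}\}$.

---

Choices and ties are settled measurably. If $\hat I$ leaves $(|w|,1)$, or if a step cannot be carried out, we return $0$. The algorithm needs $O(\#\hat S)$ distance functions. Each solves a problem of type (M) for $\hat\sigma$ or its reverse, with an upper bound prescribed at a point or on $\partial\Omega$.

**Proposition 3.1.** *For $z\in\mathcal C$ there is an event $\mathcal E$, determined by $Y'$ and of probability $1-O(n^{-2})$, with the following properties. On $\mathcal E$, the set $\hat S$ consists of one point within $O(\sqrt e)$ of each point of $S$. Algorithm 1 labels exactly the points that correspond to pits and peaks, each with its true type, and*
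$$\|\tilde z-z\|_{L^\infty(\Omega)}\lesssim r^sL^3 .$$

*Proof.* *The smoothed image.* We first show that smoothing the image amounts to smoothing the surface:
$$I_r=R(\nabla z_r)+O(r^s). \tag{3.1}$$
Fix $x$ and write $R(\nabla z(x)+k)=I(x)-X(x)\cdot k+F(k)$, where $F$ is smooth and vanishes to second order at $0$. We have $\nabla z(x+y)-\nabla z(x)=P(y)+O(|y|^{s-1})$, where $P$ is a polynomial with $P(0)=0$. Therefore
$$F(\nabla z(x+y)-\nabla z(x))=F(P(y))+O(|y|^s).$$
Since $F\circ P$ is smooth and vanishes at $0$, the kernel average of this expression at scale $r$ is $O(r^s)$. Hence $I_r=I-X\cdot(\nabla z_r-\nabla z)+O(r^s)$. As $|\nabla z_r-\nabla z|^2\lesssim r^{2s-2}\le r^s$, (3.1) follows.

The Riemann sum in the definition of $\hat I$ adds an error $O(h/r)=O(r^s)$. The noise in $\hat I(x)$ is Gaussian with standard deviation $O(Lr^s)$, so its modulus exceeds $e/4$ with probability at most $2\exp(-L^2/C)$. Its Lipschitz constant is at most a power of $n$ times the largest pixel noise. A union bound over a grid of polynomial size shows that
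$$\mathcal E=\{R(\nabla z_r)-3e\le\hat I\le R(\nabla z_r)-e\ \text{ on }\overline\Omega\}$$
has probability $1-O(n^{-2})$.

We now work on $\mathcal E$. By (2.1), the set $\{\hat I\ge1-4e\}$ contains $S$ and lies within $O(\sqrt e)$ of it. This proves the assertion on $\hat S$, and we identify $\hat S$ with $S$. Since $\|\hat I-I\|_\infty\lesssim r^{s-1}$, Lemma 2.2 gives
$$\hat d_p-d_p=o(1/L),\qquad\hat G_p-G_p=o(1/L),\qquad\text{uniformly.} \tag{3.2}$$

*The labels.* We show that for large $n$ every selected pair consists of adjacent nodes. Suppose not. Then there are $n_j\to\infty$, surfaces $z_j\to z$ in $\mathcal C$, and outcomes in $\mathcal E$ for which an error occurs. The singular points of $z_j$ converge to those of $z$, with the same types. The distances converge uniformly by Lemma 2.2. Passing to a subsequence, the set of correctly labelled nodes just before the first error does not depend on $j$.

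Almost every $x$ lies on an orbit of $z$ that joins a source to a sink. For large $j$, its orbit for $z_j$ joins the corresponding nodes. Let $p$ be a labelled node. If $p$ is one of these two ends, then $\min_cG_p(c,x)>0$ for $z$, by Proposition 2.3(1), so $x$ is eventually attached to $p$. Otherwise this minimum is exactly $0$ for $z_j$, and by (3.2) $x$ is not attached to $p$.

So $x$ can eventually vote only if exactly one end $p$ is labelled. The other end $q$ then belongs to $S$, since $\partial\Omega$ is labelled. For $z_j$ we have $G_p(x,q)=0$, so $q$ is a candidate by (3.2). By Proposition 2.3(2) applied to $z$, every other singular point eventually either fails to be a candidate or is farther from $x$. Hence $x$ votes for $(p,q)$.

By dominated convergence, for unlabelled $q$ the area of the voters for $(p,q)$ tends to $|W(p)\cap W(q)|$ if $q$ is a node, and to $0$ if $q$ is a saddle. By Lemma 2.1(2), one of these limits is positive. The selected pair is therefore adjacent for large $j$, a contradiction. The count in Lemma 2.1(2) shows that all pits and peaks are labelled at the end.

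*The heights.* The $\hat d$-distances between a point of $S$ and its representative in $\hat S$ are $O(e)$. Since $R(\nabla z_r)\ge\hat I$, we have $\hat d(x,y)\ge z_r(y)-z_r(x)$. Hence
$$\hat U_p\ge\epsilon_p(z-z(p))-O(e)\qquad\text{on }\overline\Omega .$$

For the reverse bound, let $R(k)\ge\hat I(x)$. Such vectors $k$ are bounded, by (A1). The function $R(\nabla z_r(x))A-B$ is uniformly convex on bounded sets, vanishes at $\nabla z_r(x)$, and is at most $Ce$ at $k$. With $X'=-\nabla R(\nabla z_r)$, this gives
$$X'\cdot(k-\nabla z_r)+C^{-1}|k-\nabla z_r|^2\le Ce .$$
Since $|X-X'|^2\lesssim e$, we get $X\cdot(k-\nabla z_r)\le Ce$. Where $|X|\le\sqrt e$, we also have $|k|+|\nabla z_r|\lesssim\sqrt e$. Thus
$$\hat\sigma(x,X)\le X\cdot\nabla z_r+C\min(e,\sqrt e\,|X|).$$
By Lemma 2.1(1), the last term has integral $O(eL)$ along any orbit. So $\hat U_p=\epsilon_p(z-z(p))+O(eL)$ on $\overline{W(p)}$, and by induction $\eta_p=z(p)+O(eL)$ for every node. The closures of the basins of the sources cover $\overline\Omega$, so $\tilde z=z+O(eL)$. □

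### 3.2. The dual step

Let $\bar z$ be a measurably chosen point of $\mathfrak B$ nearest to $\tilde z$ in $L^\infty(\Omega)$, and let $\bar X$ be its characteristic field. On $\mathcal E$, the error $z-\bar z$ belongs to
$$\mathcal K=\{\delta:\ \|\delta\|_{C^s(Q)}\le2M,\ \ \delta=0\text{ on }\partial\Omega,\ \ \|\delta\|_{L^\infty(\Omega)}\le r^sL^4\}.$$
This set is convex, symmetric and compact in $C^1$. By interpolation, and because $s>3$, every $\delta\in\mathcal K$ satisfies
$$\|\nabla\delta\|^2_{L^\infty(\Omega)}\lesssim r^{2s-2}L^8=o(h),\qquad\|D^2\delta\|_{L^\infty(\Omega)}=o(1). \tag{3.3}$$

We now use only the pixels in $\overline\Omega$. Set $\langle\alpha,\beta\rangle_h=h^2\sum_i\alpha_i\beta_i$ and $(T\delta)_i=(\bar X\cdot\nabla\delta)(x_i)$. Let $\omega$ be a Dirac mass in $\overline\Omega$ or the Lebesgue measure on $\Omega$. The quantity
$$b(\alpha)=\max_{\delta\in\mathcal K}\Big(\int\delta\,d\omega-\langle\alpha,T\delta\rangle_h\Big)$$
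measures how far the discrete flow $\alpha\bar X$ is from satisfying $-\operatorname{div}(\alpha\bar X)=\omega$. Let $\hat\alpha$ be the unique solution of the convex problem
$$\mathcal D(\omega)=\min_\alpha\ b(\alpha)^2+h^2\|\alpha\|_h^2 .$$
It depends continuously on $\bar z$ and on the position of the Dirac mass. We estimate $\int z\,d\omega$ by
$$\hat\Theta(\omega)=\int\bar z\,d\omega+\langle\hat\alpha,\,R(\nabla\bar z)-Y''\rangle_h ,$$
truncated at $\pm M\omega(\overline\Omega)$. The Dirac mass at $x$ defines the height estimator $\hat z(x)$, and the Lebesgue measure defines the volume estimator $\hat V$.

**Proposition 3.2.** *On $\mathcal E$,*
$$\mathbb E\Big[\Big|\hat\Theta(\omega)-\int z\,d\omega\Big|^2\,\Big|\,Y'\Big]\le(1+o(1))\,\mathcal D(\omega),\qquad\sqrt{\mathcal D(\omega)}\le\sup_\delta\int\delta\,d\omega,$$
*where the supremum is over the $\delta\in\mathcal K$ that satisfy (2.8), with constants independent of $n$, $\omega$ and $z\in\mathcal C$.*

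*Proof.* By (3.3), $R(\nabla\bar z)-R(\nabla z)=T(z-\bar z)+o(h)$ at each pixel. Before truncation, the conditional bias is therefore at most $b(\hat\alpha)+o(h)\|\hat\alpha\|_h$. The conditional variance is $(1+L^{-2})h^2\|\hat\alpha\|_h^2$. Truncation does not increase the error, so the first inequality follows.

By the minimax theorem,
$$\sqrt{\mathcal D(\omega)}\le\inf_\alpha\big(b(\alpha)+h\|\alpha\|_h\big)=\max\Big\{\int\delta\,d\omega:\ \delta\in\mathcal K,\ \|T\delta\|_h\le h\Big\}.$$
Let $C_i$ be the Voronoi cells of the pixels in $\overline\Omega$, intersected with $\Omega$. They have diameter $O(h)$. Applying (3.3) to $\delta$ and to $z-\bar z$, we get
$$X\cdot\nabla\delta=(T\delta)_i+o(h)\quad\text{on }C_i,\qquad\text{for all }\delta\in\mathcal K. \tag{3.4}$$
Hence $\|T\delta\|_h\le h$ implies $\|X\cdot\nabla\delta\|_{L^2(\Omega)}\lesssim h$. Together with (3.3), this gives (2.8). □

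## 4. Minimax rates

### 4.1. Recovery of the surface

**Theorem 4.1** (Upper bounds). *Let $s>3$ and let $\mathcal C$ be a compact set of admissible surfaces. Then*
$$\sup_{z\in\mathcal C}\ \sup_{x\in\overline\Omega}\ \big(\mathbb E|\hat z(x)-z(x)|^2\big)^{1/2}\lesssim n^{-s/(2s+2)} .$$
*If no surface in $\mathcal C$ has a pit, then also*
$$\sup_{z\in\mathcal C}\ \big(\mathbb E\|\hat z-z\|_{L^2(\Omega)}^2\big)^{1/2}\lesssim n^{-s/(2s+1)} .$$

*Proof.* Because of the truncation, the complement of $\mathcal E$ contributes $O(n^{-2})$ to the mean square errors. Propositions 3.2 and 2.6 then give the first bound. Without pits, they give
$$\mathbb E|\hat z(x)-z(x)|^2\lesssim(n\,m(x))^{-2s/(2s+1)} .$$
Since $2s/(2s+1)<1$, Lemma 2.1(3) shows that $\int_\Omega m^{-2s/(2s+1)}\lesssim1$. □

For the lower bounds, we fix an admissible $z_0\in C^\infty(Q)$ with $\|z_0\|_{C^s}<M$, and a compact neighbourhood $\mathcal N$ of $z_0$ in $\mathfrak B$ made of admissible surfaces. Define
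$$\mathcal R_n(\mathcal N)=\inf_{z^*}\sup_{z\in\mathcal N}\big(\mathbb E\|z^*-z\|^2_{L^2(\Omega)}\big)^{1/2},\qquad\mathcal V_n(\mathcal N)=\inf_{V^*}\sup_{z\in\mathcal N}\Big(\mathbb E\Big|V^*-\int_\Omega z\Big|^2\Big)^{1/2},$$
where the infima run over all estimators, possibly randomized. For a pit or a peak $c$ of $z_0$, let $\theta_c\in(0,1]$ be the ratio of the smaller to the larger principal curvature, in absolute value.

**Theorem 4.2** (Lower bounds). *Let $s>3$, and let $z_0$ and $\mathcal N$ be as above.*

1. *If $c$ is a singular point of $z_0$, every estimator of $z(c)$ has root mean square error $\gtrsim n^{-s/(2s+2)}$ for some $z\in\mathcal N$.*
2. *We have $\mathcal R_n(\mathcal N)\gtrsim n^{-s/(2s+1)}$.*
3. *Let $p$ be a pit of $z_0$ and $q$ an adjacent peak. For every $\kappa$ with $1<\kappa<1+\min(\theta_p,\theta_q)$, both $\mathcal R_n(\mathcal N)$ and $\mathcal V_n(\mathcal N)$ are $\gtrsim n^{-s/(2s+\kappa)}$, with a constant depending on $\kappa$.*

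*Consequently, for small $\mathcal N$, we have $\mathcal R_n(\mathcal N)\asymp n^{-s/(2s+1)}$ if and only if $z_0$ has no pit.*

*Proof.* Here $X$ is the field of $z_0$. The Kullback–Leibler divergence between the data of two surfaces is half the sum, over the pixels, of the squared differences of their images.

Let $\delta\in C_c^\infty(\Omega)$ satisfy (2.8). For a small fixed $\beta>0$ and large $n$, the surface $z_0+\beta\delta$ belongs to $\mathcal N$. Its image differs from that of $z_0$ by $-\beta X\cdot\nabla\delta+O(\beta h)$. Since $X\cdot\nabla\delta$ has a bounded Lipschitz constant, $\|X\cdot\nabla\delta\|_h\lesssim h$. The divergence is thus $O(\beta^2)$, and we may assume it is at most $1$. By Le Cam's two-point inequality ([22], Chap. 2), the minimax error in any seminorm is then at least a constant times the seminorm of $\delta$.

Below, $\psi\ge0$ is a smooth function supported in the open unit ball of $\mathbb R$ or $\mathbb R^2$, with $\psi(0)=1$.

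(1) Take $\delta=r^s\psi((x-c)/r)$. On its support $|X|\lesssim r$, so $\|X\cdot\nabla\delta\|_2\lesssim r^{s+1}=h$. Also $\|\nabla\delta\|_\infty^2\lesssim r^{2s-2}\le h$. So (2.8) holds, and $\delta(c)=r^s$.

(2) Choose a flow box in $\Omega\setminus S$, with smooth coordinates $|t|,|y|\le t_1$ in which $X=\partial_t$. Let $\rho=h^{2/(2s+1)}$ and
$$\delta_j=\beta\rho^s\,\psi(t/t_1)\,\psi(y/\rho-2j),$$
where $j$ takes $\asymp1/\rho$ integer values. The supports are disjoint. For small $\beta$, all the surfaces $z_0+\sum_j\iota_j\delta_j$ with $\iota_j\in\{0,1\}$ belong to $\mathcal N$. Switching one $\iota_j$ changes the image by $O(\beta\rho^s+\beta^2\rho^{2s-2})=O(\beta\rho^s)$ at $O(\rho/h^2)$ pixels. The corresponding divergence is $O(\beta^2)$. Assouad's lemma ([22], Chap. 2) gives $\mathcal R_n^2\gtrsim\sum_j\|\delta_j\|_2^2\asymp\rho^{2s}$.

(3) We raise a bundle of orbits from $p$ to $q$, and cut the perturbation off near both ends. Let $\Sigma(y)$, $|y|\le1$, be a short arc of a level curve of $z_0$ in $W(p)\cap W(q)$. We use the coordinates $(t,y)\mapsto\Phi_t(\Sigma(y))$, $t\in\mathbb R$.

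For $c\in\{p,q\}$, take a Euclidean norm in which $DX(c)$ is symmetric. By the condition on $\kappa$, we can choose $\Lambda_c$ slightly larger than $\|DX(c)\|$ so that, near $c$,
$$\|DX\|\le\Lambda_c,\qquad|\operatorname{div}X|\ge\kappa\Lambda_c .$$
Let $\rho=h^{2/(2s+\kappa)}$ and $t_c=\Lambda_c^{-1}\log(1/\rho)$. Let $\vartheta\ge0$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$\delta=\rho^s\,\psi(y)\,\vartheta(t+t_p)\,\vartheta(t_q-t).$$

Along orbit arcs that stay near $c$, we have $|D^j\Phi_t|\lesssim e^{j\Lambda_c|t|}$ for each $j\ge1$. This follows by induction from the variational equations and Gronwall's lemma. The remaining part of each orbit of the bundle has bounded duration. Hence $|D^j\delta|\lesssim\rho^{s-j}$, which gives $\|\delta\|_{C^s}\lesssim1$ and $\|\nabla\delta\|^2_\infty\lesssim\rho^{2s-2}\le h$.

The function $X\cdot\nabla\delta=\partial_t\delta$ is $O(\rho^s)$. It vanishes unless $t\in[-t_p,1-t_p]\cup[t_q-1,t_q]$. By the bound on the divergence, these two parts of the bundle have area $O(\rho^\kappa)$. Thus $\|X\cdot\nabla\delta\|_2^2\lesssim\rho^{2s+\kappa}=h^2$, and (2.8) holds. Finally, $\int\delta$ and $\|\delta\|_2$ are $\gtrsim\rho^s=n^{-s/(2s+\kappa)}$.

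Every pit is adjacent to a peak, so the last assertion follows from (2), (3) and Theorem 4.1. □

**Remark 4.3.** If an adjacent pit and peak are both umbilic, $\kappa$ can be taken arbitrarily close to $2$. Then $\mathcal R_n(\mathcal N)$ and $\mathcal V_n(\mathcal N)$ are both $n^{-s/(2s+2)+o(1)}$. Near such a surface, the volume has the same minimax exponent as the height at a singular point.

### 4.2. The volume and the optimal flow

**Theorem 4.4.** *Let $s>3$, and let $z_0\in C^\infty(Q)$ be admissible with $\|z_0\|_{C^s}<M$. The following are equivalent.*

1. *$\mathcal V_n(\mathcal N)=O(n^{-1/2})$ for some neighbourhood $\mathcal N$ of $z_0$.*
2. *Problem $(\mathrm{OF})$ for the image of $z_0$ has a solution in $L^2$.*
3. *$z_0$ has no pit, and $\lambda_c<2\mu_c$ at each of its saddles.*

*In that case, with $\phi=aX$ the optimal flow of $z_0$,*
$$\lim_{\mathcal N\downarrow z_0}\ \liminf_{n\to\infty}\ n\mathcal V_n(\mathcal N)^2=\lim_{\mathcal N\downarrow z_0}\ \limsup_{n\to\infty}\ \sup_{z\in\mathcal N}\ n\,\mathbb E\Big|\hat V-\int_\Omega z\Big|^2=\int_\Omega\frac{|\phi|^2}{|X|^2}\,dx .$$

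*Proof.* Assertions (2) and (3) are equivalent by Theorem 2.4. If $z_0$ has a pit, (1) fails by Theorem 4.2(3). We therefore assume that there is no pit.

*Lower bound.* Fix $\delta\in C_c^\infty(\Omega)$, $\delta\ne0$. For $|\beta|\le n^{-1/4}$, the family $z_0+\beta\delta$ has Fisher information $n(\|X\cdot\nabla\delta\|_2^2+o(1))$. Take a rescaled smooth prior on this interval, with information $O(\sqrt n)$. The van Trees inequality [9] bounds the Bayes risk for $\beta$ from below by the inverse of the sum of the two informations. Hence
$$\liminf_n\ n\mathcal V_n(\mathcal N)^2\ge\Big(\int\delta\Big)^2\Big/\|X\cdot\nabla\delta\|_2^2 .$$

Let $\mathcal O\subset\Omega$ be the open set of full measure covered by the orbits from $\partial\Omega$ to the peaks, with coordinates $(t,y)\mapsto\Phi_t(y)$. For $f\in C_c^\infty(\mathcal O)$, take
$$\delta(t,y)=\vartheta(N-t)\int_0^tf(t',y)\,dt' .$$
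Then $X\cdot\nabla\delta-f$ is bounded, and the area of its support tends to $0$ as $N\to\infty$. By (2.7), $\int\delta\to\int af$. Taking the supremum over $f$, we obtain
$$\liminf_n\ n\mathcal V_n(\mathcal N)^2\ge\int_\Omega a^2 .$$
If (3) fails, the right-hand side is infinite by Theorem 2.4, so (1) fails.

*Upper bound.* Assume (3). By Theorem 2.4, for small $\mathcal N$ the densities $a_z$, $z\in\mathcal N$, are bounded in some $L^q$ with $q>2$. As $z\to z_0$, they converge to $a$ at every point of $\mathcal O$, because $J_t$ decays uniformly in the traps. They therefore converge in $L^2$.

Let $\omega$ be the Lebesgue measure. We test $\mathcal D(\omega)$ with $\alpha_i=h^{-2}\int_{C_i}a_z$. On $\mathcal E$, (2.7) and (3.4) give $b(\alpha)=o(h)$. All cells have area $O(h^2)$, and outside a boundary strip of width $O(h)$ their area is exactly $h^2$. The Cauchy–Schwarz inequality and the $L^q$ bound then give $\|\alpha\|_h^2\le\int a_z^2+o(1)$. By Proposition 3.2,
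$$n\,\mathbb E\Big|\hat V-\int_\Omega z\Big|^2\le\int_\Omega a_z^2+o(1)\qquad\text{uniformly on }\mathcal N .$$
This proves (1). Letting $\mathcal N$ shrink to $z_0$ gives the formula. □

## 5. Conclusions, comments and extensions

For admissible surfaces, both problems of [8] have a statistical meaning. Problem (M) returns the true surface exactly when there is no pit, since a pit can be filled to give a larger subsolution. This is also the case in which the one-dimensional rate holds. The density of the solution of (OF) is the asymptotically optimal weight of each pixel in the estimation of the volume.

Several questions remain open. With pits, we have placed the exponent of the $L^2$ rate between $s/(2s+2)$ and $s/(2s+1+\min(\theta_p,\theta_q))$, and we have determined it only in the case of Remark 4.3. We have not determined the rate for the volume when there is no pit but a saddle violates (2.6). The restriction $s>3$ makes the quadratic remainder negligible in (3.3), and we do not know whether it is necessary. Shadows, occluding boundaries and unknown smoothness are not covered. Finally, the convex problems of Section 3 are assumed to be solved exactly. Their discretization, for instance by the primal-dual iteration of [8], is not analysed here.

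## References

[1] D. Bao, S.-S. Chern and Z. Shen, An Introduction to Riemann–Finsler Geometry. Springer, New York (2000).

[2] F. Camilli and L. Grüne, Numerical approximation of the maximal solutions for a class of degenerate Hamilton–Jacobi equations. *SIAM J. Numer. Anal.* **38** (2000) 1540–1560.

[3] F. Camilli and A. Siconolfi, Maximal subsolutions for a class of degenerate Hamilton–Jacobi problems. *Indiana Univ. Math. J.* **48** (1999) 1111–1131.

[4] P. Constantin, W. E and E.S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Commun. Math. Phys.* **165** (1994) 207–209.

[5] D.L. Donoho, Statistical estimation and optimal recovery. *Ann. Statist.* **22** (1994) 238–270.

[6] J.-D. Durou, M. Falcone and M. Sagona, Numerical methods for shape-from-shading: a new survey with benchmarks. *Comput. Vis. Image Underst.* **109** (2008) 22–43.

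[7] S. Dweik and F. Santambrogio, Summability estimates on transport densities with Dirichlet regions on the boundary via symmetrization techniques. *ESAIM Control Optim. Calc. Var.* **24** (2018) 1167–1180.

[8] H. Ennaji, N. Igbida and V.T. Nguyen, Continuous Lambertian shape from shading: a primal-dual algorithm. *ESAIM: M2AN* **56** (2022) 485–504.

[9] R.D. Gill and B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** (1995) 59–79.

[10] D.A. Hirshberg and S. Wager, Augmented minimax linear estimation. *Ann. Statist.* **49** (2021) 3206–3227.

[11] B.K.P. Horn, Shape from shading: a method for obtaining the shape of a smooth opaque object from one view. Technical report, MIT (1970).

[12] R. Kimmel and A.M. Bruckstein, Global shape from shading. *Comput. Vis. Image Underst.* **62** (1995) 360–369.

[13] P.-L. Lions, E. Rouy and A. Tourin, Shape-from-shading, viscosity solutions and edges. *Numer. Math.* **64** (1993) 323–353.

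[14] R. Nickl and G.P. Paternain, On some information-theoretic aspects of non-linear statistical inverse problems. Preprint arXiv:2107.09488 (2021).

[15] J. Oliensis, Uniqueness in shape from shading. *Int. J. Comput. Vision* **6** (1991) 75–104.

[16] J. Oliensis and P. Dupuis, A global algorithm for shape from shading. In: Proc. 4th International Conference on Computer Vision (1993) 692–701.

[17] J. Palis and W. de Melo, Geometric Theory of Dynamical Systems. Springer, New York (1982).

[18] E. Prados, F. Camilli and O. Faugeras, A viscosity solution method for shape-from-shading without image boundary data. *ESAIM: M2AN* **40** (2006) 393–412.

[19] E. Rouy and A. Tourin, A viscosity solutions approach to shape-from-shading. *SIAM J. Numer. Anal.* **29** (1992) 867–884.

[20] I. Shimshoni, R. Kimmel and A.M. Bruckstein, Global shape from shading. *Comput. Vis. Image Underst.* **64** (1996) 188–189.

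[21] C.J. Stone, Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** (1982) 1040–1053.

[22] A.B. Tsybakov, Introduction to Nonparametric Estimation. Springer, New York (2009).

[23] A. van der Vaart, On differentiable functionals. *Ann. Statist.* **19** (1991) 178–204.
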